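\documentclass[11pt]{article}
\usepackage{amsthm,amsfonts,amssymb,amsmath}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage[colorlinks=true]{hyperref}

\title{Convex positivity sets of hinge functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{example}{Example}

\begin{document}
\maketitle

\begin{abstract}
We show that every open convex polyhedron, in any dimension, is exactly the set on which some ReLU network with one hidden layer is positive. For $n$ facets, an explicit formula uses fewer than $3^n$ neurons. Exponential growth cannot be avoided: in each fixed dimension $d\ge4$ the worst case is $2^{\Theta(n)}$, even with arbitrary real weights. A single neuron in a second hidden layer can replace exponentially many in the first. For convex polygons the number of neurons needed is linear in $n$.
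\end{abstract}

\section{Introduction}

A ReLU network with one hidden layer and skip connections computes a function of the form
\begin{equation}\label{eq:hinge}
h:\R^d\to\R,\qquad h(x)=L_0(x)+\sum_{i=1}^N c_i\,|L_i(x)|,
\end{equation}
where the $L_i$ are affine functions and the $c_i$ are real numbers. This follows from the identity $t_+:=\max(t,0)=(t+|t|)/2$. Following Schicho, Tewari and Warren \cite{STW}, we call $h$ a \emph{hinge function} and $\{h>0\}$ its \emph{positivity set}. The least possible $N$ in \eqref{eq:hinge} is the \emph{width} of $h$. It counts hidden neurons, and forbidding skip connections costs at most two more.

Few piecewise linear functions are hinge functions. The maximum of three numbers is not one \cite{MB}, whereas two hidden layers are now known to represent every continuous piecewise linear function \cite{BHRSY,Z}. A classifier, however, uses only the sign of its output. This led the authors of \cite{STW} to ask which subsets of $\R^d$ are positivity sets. They settled the question for cones in the plane, and proved a necessary local condition in all dimensions. They also realised a triangle with five neurons, and pointed out how much harder it is than a square, which takes two.

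For general convex polytopes, the closest result we know of allows an error near the boundary. Lee, Mammadov and Ye \cite{LMY} separate a polytope with $n$ facets from the complement of any neighbourhood of its closure using $n$ neurons, and give a linear lower bound. Indeed, if $P=\{\ell_1>0,\dots,\ell_n>0\}$, then $\delta-\sum_j(-\ell_j)_+$ does this for small $\delta>0$. At $\delta=0$ that function vanishes on all of $P$, so it says nothing about the exact problem: is every convex polytope a positivity set, and how many neurons does it need?

We prove that every convex polyhedron is a positivity set, and that from dimension four onwards the number of neurons is exponential in the number of facets in the worst case. The lower bound comes from amplifying the difference between the triangle and the square.

Exponential gaps between one and two hidden layers are known when the dimension grows \cite{ES,Safran}. Here the dimension stays equal to four. No such gap is possible for the exact representation of functions: a network with two hidden layers and $N$ neurons has $N^{O(d)}$ linear pieces, so if it computes a hinge function at all, that function has width $N^{O(d)}$. Our lower bound uses valuations, but unlike the divisibility arguments of \cite{HHL} it puts no restriction on the weights.

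\section{Preliminaries}

\subsection{Statement of main results}

By a \emph{polyhedron} we mean a non-empty open convex set
$$P=\{x\in\R^d:\ell_1(x)>0,\dots,\ell_n(x)>0\},$$
where $n\ge1$, the $\ell_j$ are affine, and no inequality is redundant. Its facets are the sets $F_j=\overline P\cap\{\ell_j=0\}$. A \emph{polytope} is a bounded polyhedron. For $\eps\in\{-1,0,1\}^n$ let $|\eps|$ be the number of non-zero entries, and define
\begin{equation}\label{eq:H}
H(z_1,\dots,z_n):=-\sum_{\eps\in\{-1,0,1\}^n}\left(-\tfrac12\right)^{|\eps|}\,|\eps\cdot z|.
\end{equation}

\begin{theorem}\label{thm:exists}
Every polyhedron $P\subseteq\R^d$ is a positivity set. More precisely, the hinge function
$$h=H(\ell_1,\dots,\ell_n)-2^n\sum_{j=1}^n(-\ell_j)_+$$
has width at most $(3^n-1)/2$, and is positive on $P$, zero on $\partial P$, and negative elsewhere.
\end{theorem}

Thus the sign of a minimum can be obtained with one hidden layer, although the minimum itself cannot. Let $w(P)$ be the least width of a hinge function with positivity set $P$. Let $W_d(n)$ be the largest value of $w(P)$ among polytopes in $\R^d$ with at most $n$ facets.

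Suppose that $b_1,\dots,b_m\in\R^2$ are the vertices of a convex polygon with the origin in its interior. We put
$$P_b:=\Big\{(x,y)\in\R^2\times\R^2:\ \max(x_1,\,x_2,\,-x_1-x_2)+\max_{1\le j\le m}b_j\cdot y<1\Big\}.$$
This is the free sum of a triangle and an $m$-gon, a polytope in $\R^4$ with $3m$ facets. Algebraic independence is always meant over $\Q$, unless another field is named.

\begin{theorem}\label{thm:main}
For $d\ge4$ and $n\ge d+6$ we have
$$2^{(n-d)/18}\le W_d(n)<3^n.$$
In $\R^4$ the following hold.
\begin{enumerate}
\item[(a)] If the $2k$ coordinates of some $k$ of the points $b_j$ are algebraically independent, then $w(P_b)\ge2^{k/6}$. In particular, $w(P_b)\ge 2^{m/6}$ for almost every $b$.
\item[(b)] For every $m\ge3$ there is a choice of $b$ whose coordinates are rational numbers with $O(m^6)$ bits, such that $w(P_b)\ge2^{m/12}$.
\end{enumerate}
The bounds in (a) and (b) apply to the width of every hinge function whose positivity set agrees with $P_b$ up to a set of measure zero.
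\end{theorem}

Large width is not confined to this family. A polytope is \emph{$4$-neighbourly} if any four of its vertices lie in a common facet. This is the typical behaviour of convex hulls of random points in high dimension (see Example \ref{ex:random}).

\begin{theorem}\label{thm:neighbourly}
Let $P\subseteq\R^d$, $d\ge4$, be a $4$-neighbourly polytope with $m$ vertices, whose $md$ coordinates are algebraically independent. Then every hinge function which vanishes on $\partial P$, but not on all of $P$, has width at least $2^{(m-d-1)/12}$.
\end{theorem}

In low dimension we can improve on Theorem \ref{thm:exists}. A polytope in $\R^3$ is \emph{simple} if each vertex lies on exactly three facets.

\begin{theorem}\label{thm:low}
Every convex $n$-gon $P\subseteq\R^2$ satisfies $n/2\le w(P)\le6n$. Every simple polytope $P\subseteq\R^3$ with $n$ facets satisfies $w(P)\le2^{O(\sqrt n)}$.
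\end{theorem}

We do not determine the growth of $W_3(n)$, nor the best base of the exponential for $d\ge4$.

\subsection{Valleys, mountains, and faces}

After merging terms in \eqref{eq:hinge}, we may assume that all $c_i$ are non-zero and that the zero sets of $L_1,\dots,L_N$ are distinct hyperplanes. Their union is then the set where $h$ is not differentiable, so $N$ is the width. In \cite{STW} these hyperplanes are called valleys or mountains, according to the sign of $c_i$. We call both kinds \emph{folds}. Our first lemma says that a fold cannot cross a facet alone.

\begin{lemma}\label{lem:partner}
Suppose that a hinge function $h$ vanishes on a facet $F_j$ of a polyhedron, and has a fold $\{L=0\}$ such that $L$ takes both signs on $F_j$. Then $\{L+s\ell_j=0\}$ is a fold of $h$ for some $s\ne0$.
\end{lemma}

\begin{proof}
Let $A=\{\ell_j=0\}$ and $Z=A\cap\{L=0\}$. Then $Z$ is a hyperplane of $A$ meeting the relative interior of $F_j$. Suppose that no other fold intersects $A$ exactly in $Z$. Then we can pick a point of $Z$, in the relative interior of $F_j$, which lies on no other fold except possibly $A$. Near this point $h|_A$ is an affine function plus a non-zero multiple of $|L|$, so it does not vanish identically. This is a contradiction.

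Hence another fold $\{L'=0\}$ meets $A$ exactly in $Z$. After rescaling, $L'$ agrees with $L$ on $A$, so $L'=L+s\ell_j$. The two folds are distinct, so $s\ne0$.
\end{proof}

Say that $h$ \emph{fits} $P$ if it vanishes on $\partial P$ and is non-zero on a dense subset of $P$. If $\{h>0\}$ agrees with $P$ up to measure zero, then by continuity $h\ge0$ on $\overline P$ and $h\le0$ outside $P$, and so $h$ fits $P$.

\begin{lemma}\label{lem:face}
Suppose that a hinge function $h$ fits $P$. Let $q$ be a point lying on the facets $F_1,\dots,F_k$ and on no others, where $k\ge2$ and $\ell_1,\dots,\ell_k$ have linearly independent gradients. Then $h$ has a fold $\{a_1\ell_1+\dots+a_k\ell_k=0\}$ in which all $a_j$ are non-zero and both signs occur.
\end{lemma}

\begin{proof}
Let $A=\{\ell_1=\dots=\ell_k=0\}$. Moving $q$ slightly within $A$, we may assume that every fold through $q$ contains $A$. Near $q$, the function $h$ is the sum of the terms belonging to these folds and an affine function. The latter vanishes on $A$, since $h$ does so near $q$. Therefore, near $q$,
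$$h=f(\ell_1,\dots,\ell_k),\qquad f(z)=a^{(0)}\cdot z+\sum_{i\ge1} c_i\,|a^{(i)}\cdot z|,$$
with one absolute value for each fold through $q$. We restrict $f$ to the closed positive orthant. There, any term whose vector $a^{(i)}$ does not have entries of both signs is linear, and we absorb it into $a^{(0)}\cdot z$.

Since $f$ is positively homogeneous and $h$ fits $P$, the function $f$ vanishes on the boundary of the orthant, and $f(z)\ne0$ for some interior point $z$. For $I\subseteq\{1,\dots,k\}$, let $z_I$ be obtained from $z$ by setting the coordinates outside $I$ to zero. Then
$$\sum_{I}(-1)^{k-|I|}f(z_I)=f(z)\ne0.$$
This alternating sum is zero for every function which is independent of one of the variables. As $k\ge2$, it is also zero for linear functions. So one of the remaining vectors $a^{(i)}$, $i\ge1$, has no zero entry.
\end{proof}

For upper bounds, only the values on $\overline P$ matter.

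\begin{lemma}\label{lem:outside}
Let $P$ be a polytope with $n$ facets. If a hinge function $g$ of width $N$ is positive on $P$ and zero on $\partial P$, then $w(P)\le N+n$.
\end{lemma}

\begin{proof}
Fix $o\in P$. Given $x\notin P$, the segment from $o$ to $x$ meets $\partial P$ at a point $z$ of some facet $F_j$, and
$$-\ell_j(x)=\ell_j(o)\,\frac{\|x-z\|}{\|z-o\|}\ge c\,\|x-z\|$$
for a constant $c>0$ independent of $x$. Since $g$ is Lipschitz and $g(z)=0$, the function $g-K\sum_j(-\ell_j)_+$ has positivity set $P$ when $K$ is large.
\end{proof}

\section{Examples}

We illustrate the results before turning to their proofs.

\begin{example}[The triangle]
The five neurons used for a triangle in \cite{STW} are optimal. By Lemma \ref{lem:face}, there is a fold through each vertex which crosses the opposite side at an interior point. By Lemma \ref{lem:partner}, each of the three crossing points lies on a further fold, different from the first three. No line meets the interiors of all three sides, so there are at least two further folds.
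\end{example}

\begin{example}[The simplex]
For a simplex $\Delta\subseteq\R^d$, the functions $\ell_1,\dots,\ell_{d+1}$ form a basis of the affine functions. By Lemma \ref{lem:face}, every set of between $2$ and $d$ of them is the support of the equation of some fold. Hence
$$2^{d+1}-d-3\le w(\Delta)\le(3^{d+1}-1)/2.$$
\end{example}

\begin{example}[One neuron in a second layer]
Let $\lambda_1,\dots,\lambda_k\in\R^2$, $k\ge2$, have algebraically independent coordinates, and consider the function
$$f(x,y)=1-\max(x_1,\,x_2,\,-x_1-x_2)-\sum_{i=1}^k|\lambda_i\cdot y|$$
on $\R^4$. With skip connections, it is computed by $k+1$ neurons in a first hidden layer and one neuron in a second. We have $\{f>0\}=P_b$, where the $b_j$ are the $2k$ vertices of the polygon $\sum_i[-\lambda_i,\lambda_i]$. After reordering the $\lambda_i$ and changing their signs, $k$ of these vertices are
$$b_j=\lambda_1+\dots+\lambda_j-\lambda_{j+1}-\dots-\lambda_k,\qquad 1\le j\le k.$$
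Their coordinates are algebraically independent, since $2\lambda_1=b_1+b_k$ and $2\lambda_j=b_j-b_{j-1}$ for $j\ge2$. So one hidden layer can classify $\{f>0\}$, but needs at least $2^{k/6}$ neurons. If the triangle is exchanged for a square, by replacing the maximum with $|x_1|+|x_2|$, then $k+2$ neurons suffice.
\end{example}

\begin{example}[Random points]\label{ex:random}
Let $p_1,\dots,p_m$ be independent standard Gaussian points in $\R^d$, where $d<m\le e^{cd}$ for a small constant $c>0$. Their convex hull is $4$-neighbourly with probability tending to one as $d\to\infty$ (compare \cite{DT}). Indeed, by standard tail bounds we may assume that $|p_i\cdot p_j-d\delta_{ij}|\le d/20$ for all $i,j$. Given four of the points, there is then a linear combination $\xi$ of them, with coefficients at most $5/(4d)$ in absolute value, whose inner product with each of the four is $1$. Its inner product with every other $p_j$ is at most $1/4$, so the four points are the vertices of a face. The coordinates are almost surely algebraically independent, so the interior of the hull needs at least $2^{(m-d-1)/12}$ neurons. This can be doubly exponential in $d$.
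\end{example}

\section{A hinge function for every polyhedron}

We use the classical identity
\begin{equation}\label{eq:abs}
|u|=\frac2\pi\int_0^\infty\frac{1-\cos(tu)}{t^2}\,dt\qquad(u\in\R).
\end{equation}
Using it to turn an average over signs into a product of cosines is a familiar step in the study of the Khintchine inequality \cite{Haagerup}.

\begin{proof}[Proof of Theorem \ref{thm:exists}]
Write $1-\cos\theta=1-\frac12e^{i\theta}-\frac12e^{-i\theta}$. Expanding the product and taking real parts gives
$$\prod_{j=1}^n(1-\cos(tz_j))=\sum_\eps\left(-\tfrac12\right)^{|\eps|}\cos(t\,\eps\cdot z)=-\sum_\eps\left(-\tfrac12\right)^{|\eps|}\big(1-\cos(t\,\eps\cdot z)\big),$$
where the second step uses $\sum_\eps(-\frac12)^{|\eps|}=(1-\frac12-\frac12)^n=0$. By \eqref{eq:H} and \eqref{eq:abs},
\begin{equation}\label{eq:integral}
H(z)=\frac2\pi\int_0^\infty\prod_{j=1}^n(1-\cos(tz_j))\,\frac{dt}{t^2}.
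\end{equation}
If some $z_j$ is zero, then $H(z)=0$. Otherwise the integrand is positive outside a discrete set, and $H(z)>0$. Bounding all factors but one by $2$, we also get $H(z)\le2^{n-1}|z_j|$ for each $j$.

On $\overline P$ we have $h=H(\ell_1,\dots,\ell_n)$, which is positive on $P$ and zero on $\partial P$. At a point outside $\overline P$ some $\ell_j$ is negative, and then $h\le2^{n-1}|\ell_j|-2^n|\ell_j|<0$. Finally, $\eps$ and $-\eps$ give the same absolute value, and the terms $|\ell_j|$ already occur in \eqref{eq:H}. So the width is at most $(3^n-1)/2$.
\end{proof}

\section{Lower bounds in Theorems \ref{thm:main} and \ref{thm:neighbourly}}

Let $u_1,\dots,u_k$ be non-zero vectors in a real vector space. We call a finite non-empty set $S$ a \emph{switching set} for these vectors if, for every $p\in S$ and every $j$, there is some $s\ne0$ with $p+su_j\in S$. If $\pi$ is a linear map which sends no $u_j$ to zero, then $\pi(S)$ is a switching set for $\pi(u_1),\dots,\pi(u_k)$.

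The name comes from discrete tomography, where the symmetric difference of two distinct finite sets with the same X-rays has this property. Matou\v sek, P\v r\'\i v\v etiv\'y and \v Skovro\v n \cite{MPS} showed that such a pair of sets has $2^{\Omega(k/\log k)}$ points for $k$ generic directions in the plane. For special directions, polynomially many points suffice \cite{AL}. The next lemma connects these sets to hinge functions.

\begin{lemma}\label{lem:switch}
Suppose that a hinge function $h$ of width $N$ vanishes on $\partial P$, and that one of its folds strictly separates two points $p,p'\in F_1\cap\dots\cap F_k$. Then the space of affine functions contains a switching set for $\ell_1,\dots,\ell_k$ with at most $N$ elements.
\end{lemma}

\begin{proof}
Every fold strictly separating $p$ from $p'$ has a unique equation $L=0$ with $L(p')-L(p)=1$. Let $S$ be the set of these functions $L$. Each of them takes both signs on $F_j$, for $1\le j\le k$, so Lemma \ref{lem:partner} gives a fold $\{L+s\ell_j=0\}$ with $s\ne0$. The function $L+s\ell_j$ has the same values as $L$ at $p$ and $p'$, and so it belongs to $S$.
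\end{proof}

\subsection{Switching sets in dimension three}

A \emph{valuation} on a field $K$ is a map $\nu:K\to\R\cup\{\infty\}$, infinite exactly at $0$, such that $\nu(ab)=\nu(a)+\nu(b)$ and $\nu(a+b)\ge\min(\nu(a),\nu(b))$. Every valuation on a subfield of $\R$ extends to $\R$: one extends it first along a transcendence basis, and then along an algebraic extension \cite{EP}. The use of such extensions in real geometry goes back to Monsky \cite{Monsky}, and $2$-adic valuations are applied to lattice switching components in \cite{Quad}. We combine valuations with the halving argument behind heavy path decompositions of trees \cite{ST}.

\begin{lemma}\label{lem:valuation}
Let $\nu$ be a valuation on $\R$, and let $S\subseteq\R^3$ be a switching set for vectors $u_j=(u_{j1},u_{j2},u_{j3})$, $1\le j\le k$, with no zero coordinates. Then there is a set $R\subseteq\R$ with $|R|\le3\log_2|S|$ such that at least $k/2$ indices $j$ satisfy
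\begin{equation}\label{eq:sees}
\nu(u_{ja})-\nu(u_{ja'})\in R-R\qquad\text{for some }a\ne a'.
\end{equation}
\end{lemma}

\begin{proof}
For $p\in S$, $a\in\{1,2,3\}$ and $r\in\R$, put
$$B_a(p,r)=\{q\in S:\nu(q_a-p_a)\ge r\},\qquad B_a^\circ(p,r)=\{q\in S:\nu(q_a-p_a)>r\}.$$
Both sets contain $p$. Call $r$ \emph{light} for $(p,a)$ if $|B_a^\circ(p,r)|\le\frac12|B_a(p,r)|$. For $r<r'$ we have $B_a(p,r')\subseteq B_a^\circ(p,r)$, so at most $\log_2|S|$ numbers are light for $(p,a)$. Let $R(p)$ be the set of numbers which are light for $(p,a)$ for some $a$. Then $|R(p)|\le3\log_2|S|$. Say that $p$ \emph{sees} $j$ if \eqref{eq:sees} holds with $R=R(p)$.

Suppose that $p,q\in S$ and $q-p=su_j$ with $s\ne0$. Put
$$r_a=\nu(q_a-p_a)=\nu(s)+\nu(u_{ja}),\qquad a=1,2,3.$$
The ultrametric inequality shows that $B_a(p,r_a)=B_a(q,r_a)$, and that the subsets $B_a^\circ(p,r_a)$ and $B_a^\circ(q,r_a)$ of this set are disjoint. So $r_a$ is light for $(p,a)$ or for $(q,a)$. There are three coordinates and only two points. Hence one of $R(p)$ and $R(q)$ contains both $r_a$ and $r_{a'}$ for some $a\ne a'$. Since $r_a-r_{a'}=\nu(u_{ja})-\nu(u_{ja'})$, one of $p$ and $q$ sees $j$.

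It follows that each line in direction $u_j$ contains at most one point of $S$ which does not see $j$. Each such line that meets $S$ contains at least two points of $S$. So at least half of the points of $S$ see $j$. By averaging, some point $p$ sees at least $k/2$ indices, and we take $R=R(p)$.
\end{proof}

\begin{prop}\label{prop:generic}
If $s_1,t_1,\dots,s_k,t_k$ are algebraically independent real numbers, then every switching set for the vectors $(1,s_j,t_j)$ has at least $2^{k/6}$ points.
\end{prop}

\begin{proof}
Give the $2k$ numbers $s_j,t_j$ real weights which are linearly independent over $\Q$. Sending a non-zero polynomial in them to the least weight of its monomials defines a valuation $\nu$ on the field they generate. We extend it to $\R$ and apply Lemma \ref{lem:valuation} to a switching set $S$. For at least $k/2$ indices $j$, the rational span of $R$ contains one of
$$\nu(s_j),\qquad\nu(t_j),\qquad\nu(s_j)-\nu(t_j).$$
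Choosing one such number for each of these indices gives a linearly independent family. Hence $k/2\le|R|\le3\log_2|S|$.
\end{proof}

\begin{prop}\label{prop:integer}
For every $k\ge3$ there are distinct positive integers $t_1,\dots,t_k$ with $O(k^6)$ bits such that every switching set for the vectors $(1,t_j,t_j^2)$ has at least $2^{k/12}$ points.
\end{prop}

\begin{proof}
Choose $a_1,\dots,a_k$ independently and uniformly from $\{1,\dots,k^6\}$. Call $R\subseteq\R$ \emph{bad} if $|R|\le k/4$ and $R-R$ contains $a_j$ or $2a_j$ for at least $k/2$ indices $j$. We claim that with positive probability there is no bad set.

Given a bad set, join two of its elements when they differ by an integer of absolute value at most $2k^6$. Translate each connected component so that its least element is $0$. The union of the translates is a bad set of integers in $[0,k^7)$. So it is enough to consider such sets, and there are at most $k^{7k/4}$ candidates.

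A fixed candidate has at most $k^2/32$ positive differences. For each $j$, the probability that $a_j$ or $2a_j$ is among them is therefore at most $1/(16k^4)$. Hence a bad set exists with probability at most
$$k^{7k/4}\cdot2^k\cdot(16k^4)^{-k/2}=2^{-k}k^{-k/4}<1,$$
which proves the claim.

Fix a choice with no bad set. Put $t_j=(2j-1)2^{a_j}$, and extend the $2$-adic valuation to $\R$. The differences in \eqref{eq:sees} are then $\pm a_j$ and $\pm2a_j$. For any switching set $S$, the set $R$ given by Lemma \ref{lem:valuation} is not bad, so $k/4<|R|\le3\log_2|S|$.
\end{proof}

\subsection{The free sum of a triangle and a polygon}

Each side of the triangle lies in $m$ facets of $P_b$. We show that some fold must cross one of these sides.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $x_3=-x_1-x_2$. The set $P_b$ is defined by the inequalities
$$\ell_{ij}(x,y):=1-x_i-b_j\cdot y>0,\qquad 1\le i\le3,\quad 1\le j\le m.$$
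It is bounded, since both maxima in its definition are positive away from the origin. As $b_j$ is a vertex, there is a point $y^{(j)}\in\R^2$ with $b_j\cdot y^{(j)}=\frac12$ and $b_{j'}\cdot y^{(j)}<\frac12$ for $j'\ne j$. Pairing it with the point $x$ at which $x_i=\frac12$ and the other two coordinates are $-\frac14$, we get a point of $\overline{P_b}$ at which only $\ell_{ij}$ vanishes. So each $\ell_{ij}$ defines a facet.

Let $h$ be a hinge function of width $N$ which fits $P_b$. The point $((\frac12,\frac12),y^{(1)})$ lies on the facets of $\ell_{11}$ and $\ell_{21}$, and on no others. By Lemma \ref{lem:face}, $h$ has a fold $\{L=0\}$ with $L=\ell_{11}-\kappa\ell_{21}$ and $\kappa>0$. Consider the points
$$p=((1,-2),(0,0)),\qquad p'=((-2,1),(0,0))$$
of $\overline{P_b}$. Both lie on the facets of $\ell_{31},\dots,\ell_{3m}$, and
$$L(p)=-3\kappa<0<3=L(p').$$
Lemma \ref{lem:switch} now gives a switching set for $\ell_{31},\dots,\ell_{3m}$ with at most $N$ elements. The linear map sending the affine function $\gamma+\alpha\cdot x-\beta\cdot y$ to $(\gamma,\beta)\in\R^3$ takes $\ell_{3j}$ to $(1,b_j)$. So there is a switching set for $(1,b_1),\dots,(1,b_m)$ with at most $N$ points. Part (a) follows from Proposition \ref{prop:generic}.

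For (b), take $t_1,\dots,t_m$ from Proposition \ref{prop:integer}. Let $\bar b$ be the average of the points $(t_j,t_j^2)$, and put $b_j=(t_j,t_j^2)-\bar b$. These points lie on a parabola, so they are the vertices of a convex polygon, and the origin is in its interior. The linear map $(\gamma,\beta)\mapsto(\gamma,\beta+\gamma\bar b)$ takes $(1,b_j)$ to $(1,t_j,t_j^2)$. Hence $N\ge2^{m/12}$.

Finally, let $d\ge4$ and $n\ge d+6$. Take $m=\lfloor(n-d+3)/3\rfloor\ge3$, and choose $b$ with algebraically independent coordinates. The product of $P_b$ with an open simplex of dimension $d-4$ has at most $n$ facets. A hinge function with this positivity set restricts, on a slice, to one with positivity set $P_b$ and no greater width. So $W_d(n)\ge2^{m/6}\ge2^{(n-d)/18}$. The upper bound is Theorem \ref{thm:exists}.
\end{proof}

\subsection{Neighbourly polytopes}

\begin{proof}[Proof of Theorem \ref{thm:neighbourly}]
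Let $h$ be such a hinge function, of width $N$. It is not affine on $P$, so some fold meets $P$. This fold strictly separates two vertices $p,p'$. No $d+1$ vertices lie on a hyperplane, so each facet is a simplex with $d$ vertices. In particular, $p$ and $p'$ span an edge.

We choose facets $F_0,F_1,\dots,F_k$ containing this edge, with $k=\lfloor(m-d)/2\rfloor$, so that each $F_j$ with $j\ge1$ has exactly two vertices not used by the earlier ones. Start with any $F_0$ containing the edge. As long as two vertices are unused, some facet contains them together with $p$ and $p'$. We can walk from $F_0$ to that facet through facets containing the edge, exchanging one vertex at each step. This is because those facets are the vertices of a face of the dual polytope, whose graph is connected. Along the walk the number of unused vertices changes by at most one at a time, so at some point it equals two. We take that facet next.

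Choose points $z_0,z_1,z_2\in\R^d$ whose coordinates, together with those of the vertices, are algebraically independent. Let $\ell_j$ define $F_j$, and put
$$s_j=\ell_j(z_1)/\ell_j(z_0),\qquad t_j=\ell_j(z_2)/\ell_j(z_0),\qquad1\le j\le k.$$
Let $K_j$ be the field generated by the coordinates of $z_0,z_1,z_2$ and of the vertices of $F_0,\dots,F_{j-1}$. Writing $\ell_j$ as a determinant expresses $(s_j,t_j)$ as a rational function, over $K_j$, of the two new vertices of $F_j$.

This rational function takes every value $(s,t)\in\R^2$. Indeed, the $d-2$ old vertices of $F_j$ and $z_0,z_1,z_2$ form an affine basis. We may take the affine function with values $0,\dots,0,1,s,t$ on this basis, and place the two new vertices so that, with the old ones, they span its zero set. The actual coordinates of the new vertices are algebraically independent over $K_j$, so any polynomial relation between $s_j$ and $t_j$ over $K_j$ would hold on all of $\R^2$. Thus $s_j,t_j$ are algebraically independent over $K_j$. Since $K_j$ contains $s_i,t_i$ for $i<j$, all $2k$ numbers are algebraically independent.

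We apply Lemma \ref{lem:switch}, followed by the linear map $L\mapsto(L(z_0),L(z_1),L(z_2))$. This gives a switching set for the vectors $(1,s_j,t_j)$ with at most $N$ points. By Proposition \ref{prop:generic}, $N\ge2^{k/6}\ge2^{(m-d-1)/12}$.
\end{proof}

\section{Smaller networks in low dimension}

It remains to prove the two parts of Theorem \ref{thm:low}.

\subsection{Polygons}

\begin{proof}[Proof of Theorem \ref{thm:low} for polygons]
By Lemma \ref{lem:face}, every vertex lies on a fold. A line contains at most two vertices, so $w(P)\ge n/2$.

For the upper bound, number the sides cyclically, with indices modulo $n$. For $a,b,t\ge0$, distinguishing cases according to the position of $t$ gives
$$\Gamma(a,b,t):=(a+b-t)_+-(a-t)_+-(b-t)_+=\big(\min(a,\,b,\,t,\,a+b-t)\big)_+.$$
Put $g_j=\Gamma(\ell_{j-1},\ell_{j+1},\Lambda\ell_j)$, where $\Lambda>0$ is so large that $\Lambda\ell_j\ge\ell_{j-1}+\ell_{j+1}$ on every side disjoint from $F_j$. Then $g_j$ is non-negative on $\overline P$ and vanishes on $\partial P$. The function $\ell_{j-1}+\ell_{j+1}-\Lambda\ell_j$ is positive on the whole closed side $F_j$. By compactness, there is $\delta>0$ such that, for every $j$, we have $g_j>0$ at all points of $P$ where $\ell_j<\delta$.

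Decrease $\delta$ so that, at each point of $\overline P$, the indices $j$ with $\ell_j<\delta$ lie in some pair $\{i,i+1\}$. Put $z_j=\ell_j/\delta$ and
$$f=1-\sum_{j=1}^n(1-z_j)_++\sum_{j=1}^n(1-z_j-z_{j+1})_+.$$
At a point with the pair $\{i,i+1\}$, this reduces to
$$1-(1-z_i)_+-(1-z_{i+1})_++(1-z_i-z_{i+1})_+.$$
This expression is non-negative because $t\mapsto(1-t)_+$ is convex. It vanishes if $z_i$ or $z_{i+1}$ does, and it equals $1$ where all $\ell_j\ge\delta$. Hence $f+g_1+\dots+g_n$ is positive on $P$ and zero on $\partial P$. Its width is at most $5n$, so $w(P)\le6n$ by Lemma \ref{lem:outside}.
\end{proof}

\subsection{Simple polytopes in dimension three}

When few pairs of facets meet, most terms of \eqref{eq:H} can be dropped. In a rooted forest, a \emph{chain} is a subset of a path from a root to a leaf.

\begin{prop}\label{prop:forest}
Let $P\subseteq\R^d$ be a polytope with $n$ facets. Suppose that the facets are the nodes of a rooted forest in which every chain has at most $k$ elements, and in which any two intersecting facets form a chain. Then $w(P)\le n(3^k+1)$.
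\end{prop}

\begin{proof}
Scale the $\ell_j$ so that $\ell_j\le1$ on $P$. By compactness, there is $\delta\in(0,1)$ such that at each point of $\overline P$ the facets with $\ell_j<\delta$ intersect pairwise. Let $r_j$ be the depth of $F_j$ in the forest, with roots at depth $1$. Put $\Lambda=k/\delta$ and $z_j=\Lambda^{r_j}\ell_j$. With
$$\tau(u)=(1-|u|)_+=\tfrac12|u+1|+\tfrac12|u-1|-|u|,$$
we define
$$g=\sum_\eps\left(-\tfrac12\right)^{|\eps|}\tau(\eps\cdot z),$$
where the sum is over those $\eps\in\{-1,0,1\}^n$ whose support is a chain. Up to sign, there are at most $n3^{k-1}$ such non-zero vectors. So $g$ has width at most $n3^k$.

Fix $x\in\overline P$. The indices with $\ell_j(x)<\delta$ form a chain. Together with their ancestors they form a chain $C$, which may be empty. Suppose that the support of $\eps$ is a chain not contained in $C$. Its deepest element $i$ is then outside $C$, so $\ell_i(x)\ge\delta$ and
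$$|\eps\cdot z(x)|\ge\delta\Lambda^{r_i}-(k-1)\Lambda^{r_i-1}=\Lambda^{r_i-1}\ge1.$$
The term of $\eps$ therefore vanishes at $x$. All vectors supported in $C$ occur in the sum, so comparison with \eqref{eq:H} gives
$$g(x)=H\big(1,(z_j(x))_{j\in C}\big).$$
By \eqref{eq:integral}, this is positive if $x\in P$ and zero if $x\in\partial P$. Lemma \ref{lem:outside} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low} for simple polytopes]
Two intersecting facets of a simple polytope in $\R^3$ share an edge, so the intersection graph of the facets is planar. By the separator theorem of Lipton and Tarjan \cite{LT}, a planar graph on $n$ nodes has a set of at most $\sqrt{8n}$ nodes whose removal leaves components with at most $2n/3$ nodes each. Arrange this set along a path starting at a root, and attach below it the forests obtained recursively from the components. The result satisfies the hypothesis of Proposition \ref{prop:forest} with $k\le\sqrt{8n}\sum_{i\ge0}(2/3)^{i/2}=O(\sqrt n)$.
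\end{proof}

\end{document}
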